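# Sharp Minimax Risks for Robust Gromov-Wasserstein Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gromov-Wasserstein (GW) distance compares datasets through their pairwise distances, so a few outliers can change it arbitrarily. For distributions with bounded $k$th moments, Gong, Nietert and Goldfeld showed that the quadratic GW distance can be recovered from $\varepsilon$-contaminated populations with error of order $\varepsilon^{1/2-2/k}$, using the partial GW distance. We determine the exact leading constant of this minimax risk, for every $(p,q)$-GW distance. In the quadratic case their estimator is suboptimal by a factor between $\sqrt3$ and $2$, while trimming twice as much mass and adding an offset is asymptotically exact. We then give finite-sample upper and lower bounds for every $k>4$, with constants independent of both ambient dimensions. Apart from explicit critical cases, these differ by at most a factor $(\log n)^{1/d}$, where $d$ is the smaller dimension. In particular, partial GW adapts to the lower-dimensional dataset under adversarial contamination, which answers a question raised in that work.

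## 1 Introduction

Datasets that live in different spaces can be compared by matching their points so as to preserve distances. For probability measures $\mu$ on $\mathbb R^{d_1}$ and $\nu$ on $\mathbb R^{d_2}$, and exponents $p,q\ge1$, the Gromov-Wasserstein (GW) distance [13] is

$$
\mathsf{GW}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}G(\pi),\qquad G(\pi)^p=\iint\big|\|x-x'\|^q-\|y-y'\|^q\big|^p\,d\pi(x,y)\,d\pi(x',y'),
$$

where $\Pi(\mu,\nu)$ is the set of couplings. The partial GW distance $\mathsf{GW}^t$ minimizes $G$ over nonnegative measures of mass $1-t$ whose marginals are dominated by $\mu$ and $\nu$. It can therefore ignore outliers.

Gong, Nietert and Goldfeld [7] studied the recovery of $\mathsf{GW}(\mu,\nu)$ after an adversary has moved an $\varepsilon$ fraction of each measure. For $p=q=2$ and $k$th moments at most $\sigma^k$, their main theorem states that the minimax risk and the risk of $\mathsf{GW}^\varepsilon$ both have order $\sigma^2\varepsilon^{1/2-2/k}$. Their finite-sample upper bound is governed by the larger of the two dimensions, and they asked whether this can be improved.

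### 1.1 Contributions

We first sharpen the main theorem of [7] to an asymptotic equality, valid for all $p,q\ge1$ and uniform in the dimension (Theorem 2.2). The optimal constant is attained by $\mathsf{GW}^{2\varepsilon}$ plus an offset. We also find the exact constant for $\mathsf{GW}^\varepsilon$, which is strictly larger. The main tool is an inequality that completes a partial alignment by matching the leftover mass in order of distance from the origin.

We then turn to $n$ samples and $p=q=2$. In fixed dimensions, and up to logarithms, the minimax risk is

$$
\sigma^2\Big[(\varepsilon+1/n)^{\frac12-\frac2k}+n^{-1/((d_1\wedge d_2)\vee4)}\Big],
$$

and $\mathsf{GW}^\varepsilon$ attains it. Theorems 2.5 and 2.6 give the full dependence on the dimensions, and identify a regime in which the exact population constant persists. Corollary 2.7 treats the sub-Gaussian and sliced moment families of [7].

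### 1.2 Related Work

The closest work is [7], whose model we adopt. It builds on robust Wasserstein estimation [14] and on the modulus of continuity approach of Donoho and Liu [5]. Other partial and robust versions of GW appear in [2, 3, 4, 11].

For clean data with bounded support, Zhang et al. [23] showed that the empirical quadratic GW distance converges at a rate governed by $d=d_1\wedge d_2$. Leung, Okada and Wong [12] extended this to general $(p,q)$. Kato and Wang [10] placed the minimax risk on balls between $n^{-1/4}\vee(n\log n)^{-1/d}$ and $n^{-1/(d\vee4)}$, with an extra logarithm at $d=4$. For unbounded measures, their earlier paper [9] requires more than eight moments, and recovers the bounded rate when the moment order grows with $d_1\vee d_2$. These results do not allow contamination, and their constants depend on the dimensions.

Our sampling analysis uses several existing ideas:

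- the variational formula of [23] and the transfer of entropy through $c$-transforms [8];
- multiscale couplings and decompositions into shells [6, 17, 21];
- sampling from an optimal coupling, which also appears in [10];
- random discrete priors [15, 9] and moment matching [19, 22], with interpolation nodes adapted from Špalek [16].

**Notation.** We write $\mu(f)=\int f\,d\mu$, $m_k(\mu)=\mu(\|x\|^k)^{1/k}$ and $\Sigma_\mu=\mu(xx^\top)$. The empirical measure of $n$ i.i.d. draws from $\mu$ is $\hat\mu_n$. Total variation (TV) is normalized so that $\mu\wedge\nu$ has mass $1-\|\mu-\nu\|_{\rm TV}$. Subscripts on $\lesssim$ list the parameters on which the constant depends. The bounded moment family is $\mathcal G_k^d(\sigma)=\{\mu\in\mathcal P(\mathbb R^d):m_k(\mu)\le\sigma\}$, with $\sigma>0$.

## 2 Sharp Robust Estimation of GW Alignment

This section states and discusses the results. Section 3 contains the proofs.

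### 2.1 Completing partial alignments

Fix $k_1,k_2\ge pq$ with $m_{k_1}(\mu),m_{k_2}(\nu)<\infty$, and put $\gamma_i=1/p-q/k_i$. For $t\in[0,1]$ let

$$
D_t(\mu,\nu)=\sup_{\alpha,\beta}\ \min_{\kappa\in\Pi(\alpha,\beta)}\big\|\,\|x\|^q-\|y\|^q\big\|_{L^p(\kappa)},
$$

where $\alpha\le\mu$ and $\beta\le\nu$ have the same mass, at most $t$. With a large enough constant $C_q$, define

$$
\Omega_t(\mu,\nu)=2^{1/p}D_t(\mu,\nu)+C_q\big(m_{k_1}(\mu)^qt^{\gamma_1+1/k_1}+m_{k_2}(\nu)^qt^{\gamma_2+1/k_2}\big).
$$

For $t>1$ set $\Omega_t=\Omega_1$ and $\mathsf{GW}^t=0$. Hölder's inequality gives

$$
\Omega_t(\mu,\nu)\lesssim_q m_{k_1}(\mu)^qt^{\gamma_1}+m_{k_2}(\nu)^qt^{\gamma_2}.\tag{1}
$$

**Proposition 2.1 (Completion).** Suppose $\|\tilde\mu-\mu\|_{\rm TV},\|\tilde\nu-\nu\|_{\rm TV}\le\varepsilon\le1/2$. Then

(i) $\mathsf{GW}(\mu,\nu)^p\le\mathsf{GW}^t(\mu,\nu)^p+\Omega_t(\mu,\nu)^p$ for all $t\ge0$;

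(ii) $0\le\mathsf{GW}(\mu,\nu)-\mathsf{GW}^{2\varepsilon}(\tilde\mu,\tilde\nu)\le\Omega_{4\varepsilon}(\mu,\nu)$;

(iii) $|\mathsf{GW}(\mu,\nu)-\mathsf{GW}^{\varepsilon}(\tilde\mu,\tilde\nu)|\le\Omega_{3\varepsilon}(\mu,\nu)$.

The resilience argument of [7] bounds the two discarded pieces separately. Matching them to each other is what yields the sharp constant.

### 2.2 Estimation Setting and Main Results

**Population limit.** The risk $R_\infty(\mathsf T,\mathcal G_1,\mathcal G_2,\varepsilon)$ of an estimator $\mathsf T$ is the supremum of $|\mathsf T(\tilde\mu,\tilde\nu)-\mathsf{GW}(\mu,\nu)|$ over $\mu\in\mathcal G_1$, $\nu\in\mathcal G_2$, and all $\tilde\mu,\tilde\nu$ within TV distance $\varepsilon$ of them. Omitting $\mathsf T$ denotes the infimum over estimators. A repeated family is written once.

For $k\ge pq$, let $\gamma=1/p-q/k$ and

$$
\Lambda=\sup\big\{\|f-g\|_{L^p(0,1)}:\ f,g\ge0\text{ nonincreasing},\ \|f\|_{L^{k/q}},\|g\|_{L^{k/q}}\le1\big\}.
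$$

This is the $p$-Wasserstein diameter of the set of laws on $[0,\infty)$ with $(k/q)$th moment at most one. Since $|f-g|^{k/q}\le f^{k/q}+g^{k/q}$, we have $1\le\Lambda\le2^{q/k}$. Define

$$
\omega(t)=2^{1/p}\Lambda\,\sigma^qt^\gamma,\qquad \mathsf T^\star=\mathsf{GW}^{2\varepsilon}+\tfrac12\omega(4\varepsilon).
$$

**Theorem 2.2.** Let $p,q\ge1$, $k\ge pq$, $0<\varepsilon\le1/8$ and $\mathcal G=\mathcal G_k^d(\sigma)$. For a constant $C$ depending only on $q$,

$$
(1-8\varepsilon)^{1/p}\,\frac{\omega(4\varepsilon)}2\le R_\infty(\mathcal G,\varepsilon)\le R_\infty(\mathsf T^\star,\mathcal G,\varepsilon)\le(1+C\varepsilon^{1/k})\,\frac{\omega(4\varepsilon)}2,
$$

whereas

$$
(1-6\varepsilon)^{1/p}\,\omega(3\varepsilon)\le R_\infty(\mathsf{GW}^\varepsilon,\mathcal G,\varepsilon)\le(1+C\varepsilon^{1/k})\,\omega(3\varepsilon).
$$

For $p=q=2$ and $\varepsilon\to0$, this reads

$$
R_\infty(\mathcal G,\varepsilon)\sim2^{\frac12-\frac4k}\Lambda\,\sigma^2\varepsilon^{\frac12-\frac2k}.
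$$

The risk of $\mathsf{GW}^\varepsilon$ is asymptotically larger by the factor $2(3/4)^\gamma\in(\sqrt3,2]$.

**Remark 2.3 (Sliced moments).** Let $\overline{\mathcal G}{}_k^d(\sigma)$ consist of the laws with $\mathbb E|\langle v,X\rangle|^k\le\sigma^k$ for all unit vectors $v$. Let $\Theta$ be uniform on the unit sphere and $\sigma'=\sigma/\|\Theta_1\|_{L^k}$. Averaging over $v$ shows that $\overline{\mathcal G}{}_k^d(\sigma)\subseteq\mathcal G_k^d(\sigma')$, and the two families have the same rotation invariant members. Our lower bounds use only such members. Hence Theorem 2.2 holds for the sliced family with $\sigma'$ in place of $\sigma$.

**Remark 2.4 (Large contamination).** If $\varepsilon\ge1/4$ and $\mathcal G$ is convex, then (4) below shows that $R_\infty(\mathcal G,\varepsilon)$ is half the GW diameter of $\mathcal G$. A constant estimator is then exactly minimax.

**Finite-sample setting.** From now on $p=q=2$, except in the proofs of Proposition 2.1 and Theorem 2.2. We draw independent i.i.d. samples of size $n\ge3$ from $\mu$ and $\nu$. An adversary inspects them and replaces at most $\varepsilon n$ points of each, where $\varepsilon\in[0,1/2]$. The risks $R_n$ are defined as above, with expected absolute error. Put

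$$
\eta=\varepsilon+\frac1n,\qquad\psi_n(d)=\max_{j\in\{4,\dots,d\vee4\}}\frac{n^{-1/j}}{\sqrt j}.
$$

Thus $\psi_n(d)=n^{-1/d}/\sqrt d$ for $4\le d\le2\log n$, and $\psi_n(d)\asymp(\log n)^{-1/2}$ for $d>2\log n$. Call $(d,k)$ *critical* if $d=4$ or $\frac12-\frac2k=\frac1{d\vee4}$. Let $\ell_n(d,k)=\log n$ for critical pairs and $\ell_n(d,k)=1$ otherwise.

**Theorem 2.5.** For $k>4$ and $\mathcal G=\mathcal G_k^d(\sigma)$,

$$
\sigma^2\big[\eta^\gamma+n^{-1/4}+\psi_{n\log n}(d)\big]\lesssim R_n(\mathcal G,\varepsilon)\le R_n(\mathsf{GW}^\varepsilon,\mathcal G,\varepsilon)\lesssim_k\sigma^2\big[\eta^\gamma+\ell_n(d,k)\psi_n(d)\big].
$$

If $k$ is fixed, $\varepsilon\to0$, $n\varepsilon\to\infty$ and $\ell_n(d,k)\psi_n(d)=o(\varepsilon^\gamma)$, then

$$
R_n(\mathcal G,\varepsilon)\sim R_n(\mathsf T^\star,\mathcal G,\varepsilon)\sim\tfrac12\omega(4\varepsilon).
$$

For noncritical pairs, the bounds match up to constants if $d\le3$, if $d\ge\log\log n$, or if $\eta^\gamma\ge\psi_n(d)$. Otherwise they differ by at most a factor of order $(\log n)^{1/d}$, the same gap as for clean bounded data in [10].

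The term $n^{-\gamma}$ is unavoidable even at $\varepsilon=0$. So the rate $n^{-1/d}$ stated in [7, Proposition 2.8] needs the further hypothesis $\gamma\ge1/d$.

### 2.3 The Asymmetric Case

We now let the two families differ in dimension, scale and moment order.

**Theorem 2.6.** Let $\mathcal G_i=\mathcal G_{k_i}^{d_i}(\sigma_i)$ with $k_1,k_2>4$. Then

$$
R_n(\mathsf{GW}^\varepsilon,\mathcal G_1,\mathcal G_2,\varepsilon)\lesssim_{k_1}\sigma_1^2\eta^{\gamma_1}+\sigma_2^2\eta^{\gamma_2}+\sigma_1^2\,\ell_n(d_1,k_1)\psi_n(d_1).
$$

If $d_1\le d_2$ and $\sigma_1\le\sigma_2$, then also

$$
R_n(\mathcal G_1,\mathcal G_2,\varepsilon)\gtrsim\sigma_1^2\eta^{\gamma_1}+\sigma_2^2\eta^{\gamma_2}+\sigma_1^2\big[n^{-1/4}+\psi_{n\log n}(d_1)\big].
$$

The dimension $d_2$ enters neither the rate nor the constant. This removes the dependence on the larger dimension noted after Theorem 2.9 of [7].

Next, let $\mathcal G^d_{\rm subG}(\sigma)$ consist of the laws with $\mathbb E\exp(\langle v,X-\mathbb EX\rangle^2/\sigma^2)\le2$ for all unit vectors $v$.

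**Corollary 2.7.** Let $d_1\le d_2$, and consider either of the following settings:

- $\mathcal G_i=\overline{\mathcal G}{}_k^{d_i}(\sigma)$ with $k>4$, $k\ne8$, and $r=d_2\eta^{\gamma}$;
- $\mathcal G_i=\mathcal G^{d_i}_{\rm subG}(\sigma)$, with $k=16$ and $r=(d_2+\log\frac1\eta)\sqrt\eta$.

Then

$$
\begin{aligned}
R_n(\mathsf{GW}^\varepsilon,\mathcal G_1,\mathcal G_2,\varepsilon)&\lesssim_k\sigma^2\Big[r+\ell_n(d_1,k)\big(d_1n^{-1/4}+\sqrt{d_1}\,n^{-1/d_1}\big)\Big],\\
R_n(\mathcal G_1,\mathcal G_2,\varepsilon)&\gtrsim_k\sigma^2\Big[r+d_1n^{-1/4}+\sqrt{d_1}\,(n\log n)^{-1/d_1}\Big].
\end{aligned}
$$

For example, take sub-Gaussian data in a common dimension $d\ge5\vee\varepsilon^{-1}$. Then order $\varepsilon^{-2}$ samples are necessary and sufficient to reach the population rate $\sigma^2d\sqrt\varepsilon$, however large $d$ is.

The finite-sample upper bounds combine Proposition 2.1 with the following estimate.

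**Proposition 2.8.** For $\mu\in\mathcal G_{k_1}^{d_1}(\sigma_1)$ and $\nu\in\mathcal G_{k_2}^{d_2}(\sigma_2)$ with $k_1,k_2>4$,

$$
\mathbb E|\mathsf{GW}(\hat\mu_n,\hat\nu_n)-\mathsf{GW}(\mu,\nu)|\lesssim_{k_1}\sigma_1^2n^{-\gamma_1}+\sigma_2^2n^{-\gamma_2}+\sigma_1^2\,\ell_n(d_1,k_1)\psi_n(d_1).
$$

If $k_1\neq8$, the last term may be replaced by $\sigma_1^2n^{-1/4}+\|\mathrm{Cov}(\mu)\|_F$.

## 3 Proofs

We use the triangle inequality for $\mathsf{GW}$ and the existence of optimal couplings without comment. We also use that $\mathsf{GW}$ and $\mathsf{GW}^t$ are invariant under translation of either argument.

### The population limit

**Proof of Proposition 2.1.** We use two operations on partial couplings.

*Restriction.* Let $\pi$ have marginals below $\mu,\nu$, and let $\mu_0\le\mu$ and $\nu_0\le\nu$ have mass $1-\varepsilon$. Multiply $\pi$ by $\frac{d\mu_0}{d\mu}(x)\frac{d\nu_0}{d\nu}(y)$. The result is dominated by $\pi$ and has marginals below $\mu_0,\nu_0$. It has lost at most $2\varepsilon$ mass, because $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$.

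*Completion.* Let $\mu_0\le\mu$ and $\nu_0\le\nu$ have equal mass. Suppose $\pi$ has marginals $\mu_0-\alpha$ and $\nu_0-\beta$, where $\alpha,\beta\ge0$ have mass at most $t\le1$. Take $\kappa\in\Pi(\alpha,\beta)$ attaining the minimum in the definition of $D_t$. Then $\pi'=\pi+\kappa$ couples $\mu_0$ and $\nu_0$. Since

$$
\pi'\otimes\pi'\le\pi\otimes\pi+\kappa\otimes\pi'+\pi'\otimes\kappa,
$$

we have

$$
G(\pi')^p\le G(\pi)^p+2\big\|\,\|x-x'\|^q-\|y-y'\|^q\big\|^p_{L^p(\kappa\otimes\pi')}.
$$

Now $|\|x-x'\|^q-\|x\|^q|\lesssim_q\|x\|^{q-1}\|x'\|+\|x'\|^q$. By Hölder's inequality, the right side has $L^p(\kappa\otimes\pi')$ norm at most $2m_{k_1}(\mu)^qt^{\gamma_1+1/k_1}$. The same argument applies to $y$, so

$$
G(\pi')^p\le G(\pi)^p+\Omega_t(\mu,\nu)^p.\tag{2}
$$

Taking $\mu_0=\mu$ and $\nu_0=\nu$ proves (i).

Next choose $\mu_0\le\mu\wedge\tilde\mu$ and $\nu_0\le\nu\wedge\tilde\nu$ of mass $1-\varepsilon$. Restriction, followed by scaling down any excess mass, gives

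$$
\mathsf{GW}^{2\varepsilon}(\tilde\mu,\tilde\nu)\le\mathsf{GW}(\mu,\nu),\qquad\mathsf{GW}^{t+2\varepsilon}(\mu,\nu)\le\mathsf{GW}^t(\tilde\mu,\tilde\nu).
$$

Together with (i), these prove (ii) and one direction of (iii).

For the other direction, restrict an optimal coupling of $\mu,\nu$. This leaves at most $\varepsilon$ of the mass of each of $\mu_0,\nu_0$ unmatched. Its completion is feasible for $\mathsf{GW}^\varepsilon(\tilde\mu,\tilde\nu)$, and by (2) it costs at most $\mathsf{GW}(\mu,\nu)+\Omega_\varepsilon(\mu,\nu)$. ∎

**Proof of Theorem 2.2.** Let $\mu,\nu\in\mathcal G$, and let $\alpha\le\mu$ have mass $s>0$. Under $\alpha/s$, the decreasing quantile function of $\|x\|^q$ has $L^{k/q}$ norm at most $\sigma^qs^{-q/k}$. The same holds for $\beta\le\nu$ of mass $s$. The quantile coupling therefore gives

$$
D_t(\mu,\nu)\le\sup_{0<s\le t}s^{1/p}\Lambda\sigma^qs^{-q/k}=\Lambda\sigma^qt^\gamma.\tag{3}
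$$

Hence $\Omega_t\le(1+2C_qt^{1/k})\omega(t)$. Both upper bounds now follow from Proposition 2.1(ii) and (iii).

For the lower bounds, fix $t\le1/2$ and functions $f,g$ admissible in the definition of $\Lambda$. Let $U$ be uniform on $(0,1)$ and independent of $\Theta$. Define

$$
\mu=(1-t)\delta_0+t\,\mathrm{Law}\big(\sigma t^{-1/k}f(U)^{1/q}\Theta\big),
$$

and define $\nu$ likewise from $g$. Then $\mu,\nu\in\mathcal G$ and $\|\mu-\nu\|_{\rm TV}\le t$.

Every coupling $\pi$ gives mass at least $1-2t$ to $(0,0)$. In $G(\pi)^p$, keep only the pairs in which exactly one of $(x,y)$ and $(x',y')$ equals $(0,0)$. Since quantile couplings are optimal on the line,

$$
G(\pi)^p\ge2(1-2t)\,\pi\big(|\|x\|^q-\|y\|^q|^p\big)\ge2(1-2t)\big(\sigma^qt^\gamma\|f-g\|_{L^p}\big)^p.
$$

So the supremum of $\mathsf{GW}(\mu,\nu)$ over these pairs is at least $(1-2t)^{1/p}\omega(t)$.

Write $\mu_s=(1-s)\mu+s\nu$. If $\|\mu-\nu\|_{\rm TV}\le4\varepsilon$, the observation $(\mu_{1/4},\mu_{3/4})$ is an $\varepsilon$-contamination of both $(\mu,\nu)$ and $(\mu_{1/2},\mu_{1/2})$. Thus, for every convex family,

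$$
R_\infty(\mathcal G,\varepsilon)\ge\tfrac12\sup\{\mathsf{GW}(\mu,\nu):\mu,\nu\in\mathcal G,\ \|\mu-\nu\|_{\rm TV}\le4\varepsilon\}.\tag{4}
$$

Taking $t=4\varepsilon$ gives the minimax lower bound.

If instead $t=3\varepsilon$, then $(\mu_{1/3},\mu_{2/3})$ is an $\varepsilon$-contamination of $(\mu,\nu)$ on which $\mathsf{GW}^\varepsilon$ vanishes. This gives the remaining bound. ∎

### The sampling error

Let $(X,Y)$ and $(X',Y')$ be independent draws from a coupling $\pi$. Define

$$
Z=\|X\|^2-\|Y\|^2,\qquad H=\langle X,X'\rangle-\langle Y,Y'\rangle,\qquad J(\pi)=2\mathbb EZ^2+2(\mathbb EZ)^2+4\mathbb EH^2 .
$$

For a matrix $\Sigma\succeq0$, let $\mathsf L_\Sigma$ be the optimal transport cost for the squared pseudometric

$$
\lambda(x,y)^2=(\|x\|^2-\|y\|^2)^2+\|\Sigma^{1/2}(x-y)\|^2 .
$$

**Lemma 3.1.** Let $\mu,\kappa$ have finite fourth moments, with $\mu$ centered. For $\pi\in\Pi(\mu,\kappa)$,

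$$
|G(\pi)-J(\pi)^{1/2}|\le6\|\kappa(y)\|\,m_2(\kappa).\tag{5}
$$

If also $m_2(\mu)\le1$ and the measures live on the same space, then

$$
\mathsf{GW}(\mu,\kappa)\lesssim\mathsf L_{\Sigma_\mu}(\mu,\kappa)^{1/2}+(1+m_2(\kappa))\big(\|\Sigma_\kappa-\Sigma_\mu\|_F^{1/2}+\|\kappa(y)\|\big).\tag{6}
$$

*Proof.* The distortion equals $Z+Z'-2H$, where $Z'=\|X'\|^2-\|Y'\|^2$. Expanding gives $G^2=J+8\mathbb E[Z\langle Y,\mathbb EY\rangle]$. Since $\mathbb EZ^2\le J/2$, Cauchy-Schwarz gives (5).

For (6), write $H=\langle X-Y,X'\rangle+\langle Y,X'-Y'\rangle$. Then

$$
\mathbb EH^2\le4\,\mathbb E\|\Sigma_\mu^{1/2}(X-Y)\|^2+2\|\Sigma_\kappa-\Sigma_\mu\|_F\,\mathbb E\|X-Y\|^2 .
$$

Apply this and (5) to a coupling that is optimal for $\mathsf L_{\Sigma_\mu}$. ∎

**Lemma 3.2.** If $\kappa$ is supported on the unit ball of $\mathbb R^d$ and $\operatorname{tr}\Sigma\le1$, then

$$
\mathbb E\,\mathsf L_\Sigma(\kappa,\hat\kappa_N)\lesssim\psi_N(d)^2\,(1+\mathbf 1_{d=4}\log N).
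$$

*Proof.* We first construct nets. Let $\Gamma=\Sigma+I/d$, so that $\Gamma\succeq I/d$ and $\det\Gamma\le(2/d)^d$. For $t\le1$, a volume comparison covers the unit ball by $(3\sqrt2/t)^d$ cells of radius $t/\sqrt d$ in the norm $\|\Gamma^{1/2}\cdot\|$. Each cell has Euclidean radius at most $t$, so $\|x\|^2$ varies by at most $4t$ on it. Cut each cell into $\lceil4\sqrt d\rceil$ slices according to $\|x\|^2$. This gives a $\lambda$-net of radius $O(t/\sqrt d)$ and size at most $(C_0/t)^d$, with $C_0$ universal.

For $m<d$ there is also a net of radius $O(m^{-1/2})$ and size at most $C_0^m$. To obtain it, apply the volume comparison with $t=1$ on the span of the top $m$ eigenvectors of $\Sigma$. The other eigenvalues are at most $1/m$. Then cut the range of $\|x\|^2$ into $\lceil\sqrt m\rceil$ intervals.

Take the first kind of net at $t=2^{-l}$ for $0\le l\le L$. Composing nearest point maps from fine to coarse gives nested partitions. At level $l$ there are at most $(C_02^l)^d$ cells, of diameter $O(2^{-l}/\sqrt d)$. Match as much mass as possible within the finest cells, then within their parents, and so on. The mass left unmatched at a level with $M$ cells $Q$ is $\frac12\sum_Q|\hat\kappa_N(Q)-\kappa(Q)|$, whose mean is at most $\sqrt{M/N}$. Therefore

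$$
\mathbb E\,\mathsf L_\Sigma\lesssim\sqrt{\frac{C_0^d}N}+\frac1d\sum_{l=1}^L4^{-l}\sqrt{\frac{(C_02^l)^d}N}+\frac{4^{-L}}d .
$$

For $d\le4$, take $4^L\asymp\sqrt N$.

For $d\ge5$, fix a large universal $C_1$ and first suppose $N\ge C_1^d$. Take the largest $L$ with $(C_02^L)^d\le N$. The sum is geometric with ratio at least $\sqrt2$, and the first term is at most $C_0^{d/2}N^{-1/10}N^{-2/d}$. So all three terms are $O(N^{-2/d}/d)$.

If $N<C_1^d$, put $m=\lfloor\log N/\log C_1\rfloor<d$. When $m\le4$, $N$ is bounded and the claim is trivial. Otherwise a single level with the second kind of net gives the bound $O(1/m)$. This is $O(\psi_N(d)^2)$, because $N^{1/m}\le C_1^2$. ∎

We now fix notation for Lemmas 3.3 and 3.5. Let $\mu\in\mathcal G_k^d(1)$ be centered, with $k>4$, and put $d_0=\lceil6/\gamma\rceil$. We treat three cases together, each with its own rate function $\chi$ on $(0,\infty)$.

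- **(A)** If $d\le d_0$, let $\chi(N)=1$ for $N\le1$ and $\chi(N)=N^{-2/(d\vee4)}(1+\frac12\mathbf 1_{d=4}\log N)$ for $N>1$.
- **(B)** If $d>d_0$, let $\chi(N)=1\wedge d_0\psi_n(d)^2(n/N)^\gamma$.
- **(C)** For any $d$, provided $k\ne8$, let $\chi(N)=1\wedge N^{-1/2}$.

In case (B), we have $d_0\psi_n(d)^2\ge n^{-2/d_0}\ge n^{-\gamma/3}$. It follows that

$$
\chi(n)\ge n^{-1/6},\qquad\chi(N)\ge1\wedge(\sqrt n/N)^{1/2},\qquad\chi(N)\ge\psi_N(d)^2\ \text{ for }1\le N\le n.\tag{7}
$$

For the last inequality, use $N^{-2/j}\le n^{-2/j}(n/N)^\gamma$ when $j\ge d_0$, and $N^{-2/j}\le N^{-2/d_0}$ when $j<d_0$.

In every case, $\chi$ is nonincreasing, $N\chi(N)$ is nondecreasing, and $1\wedge N^{-1/2}\le\chi(N)\le1$. The two monotonicity properties imply $N\chi(N)\le(N+\bar N)\chi(\bar N)$. Hence, for random $N\ge0$,

$$
\mathbb E[N\chi(N)]\le2\bar N\chi(\bar N)\quad\text{whenever }\mathbb EN\le\bar N.\tag{8}
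$$

Define

$$
\phi(u)=u\chi(nu),\qquad b_l^2=2^{4l}\phi(2^{-kl}),\qquad\xi^2=\sum_{l\ge0}b_l^2+\mathbf 1_{\rm(C)}\|\Sigma_\mu\|_F^2 .
$$

Then $n^{-1/2}\le\chi(n)\le\xi^2\lesssim_k1$. Since $b_l^2=u^{2\gamma}\chi(nu)$ at $u=2^{-kl}$, summing geometric series gives

$$
\xi\lesssim_k\begin{cases}n^{-\gamma}+\ell_n(d,k)\psi_n(d)&\text{in (A) and (B)},\\ n^{-\gamma}+n^{-1/4}+\|\Sigma_\mu\|_F&\text{in (C)}.\end{cases}\tag{9}
$$

In (A) and (C), split the sum at $u=1/n$. In (B), use $b_l^2\le d_0\psi_n(d)^2u^\gamma$. Case (A) involves only dimensions $d\le d_0(k)$, so constants depending on $d$ are allowed there.

**Lemma 3.3.** In each case, $\mathbb E\,\mathsf{GW}(\mu,\hat\mu_n)\lesssim_k\xi$.

*Proof.* With $\kappa=\hat\mu_n$, the second term of (6) has mean $O(n^{-1/4})$. It remains to bound $\mathbb E\,\mathsf L_{\Sigma_\mu}(\mu,\hat\mu_n)$.

In (A) and (B), split $\mathbb R^d$ into the unit ball ($i=0$) and the shells $\{2^{i-1}<\|x\|\le2^i\}$. Let $u_i$ and $\hat u_i$ be their true and empirical masses, so that $u_i\le2^{-k(i-1)}$. Within shell $i$, match mass $u_i\wedge\hat u_i$ by an optimal coupling of the two conditional laws. Match the rest arbitrarily.

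We have $\lambda(2^ix,2^iy)\le4^i\lambda(x,y)$ and $\lambda(x,y)^2\lesssim1+\|x\|^4+\|y\|^4$. Lemma 3.2, applied conditionally on the shell counts, together with (7) and (8), gives

$$
\mathbb E\,\mathsf L_{\Sigma_\mu}(\mu,\hat\mu_n)\lesssim\sum_i2^{4i}\,\mathbb E\big[\phi(\hat u_i)+|\hat u_i-u_i|\big]\lesssim\sum_i2^{4i}\phi(u_i)\lesssim\xi^2 .
$$

In (C), apply this argument to the law of $\|X\|$ on the line, with $\Sigma=0$, and lift the coupling to $\mathbb R^d$. The remaining part $\|\Sigma_\mu^{1/2}(x-y)\|^2$ of the cost has mean at most $4\|\Sigma_\mu\|_F^2$. ∎

**Lemma 3.4.** Let $\Phi$ be the set of functions

$$
\varphi(v,z)=\sup_{x\in\mathbb R^d,\ \|x\|\le1}\{v\|x\|^2+\langle x,z\rangle-F(x)\},\qquad v\in[0,1],\ \|z\|\le1,
$$

where $F$ takes values in $\mathbb R\cup\{+\infty\}$ and $|\varphi(0,0)|\le4$. Let $y_1,\dots,y_N$ lie in the unit ball of $\mathbb R^{d_2}$, and let $\epsilon_1,\dots,\epsilon_N$ be independent random signs. With $\chi$ as in (A),

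$$
\mathbb E\sup_{\varphi\in\Phi,\ \|B\|_F\le1}\Big|\sum_l\epsilon_l\,\varphi(\|y_l\|^2,By_l)\Big|\lesssim_dN\chi(N).
$$

*Proof.* Replacing $F(x)$ by $\sup_{v,z}\{v\|x\|^2+\langle x,z\rangle-\varphi(v,z)\}$ leaves $\varphi$ unchanged. The new $F$ is convex, and it is bounded and Lipschitz on $[-1,1]^d$ with constants depending only on $d$. By Bronshtein's theorem [1], such functions have uniform metric entropy $O_d(u^{-d/2})$ at scale $u$. The map $F\mapsto\varphi$ is 1-Lipschitz in the uniform norm, so the same bound holds for $\Phi$.

Replace $\Phi$ by a $u$-net, at cost $Nu$. The process has sub-Gaussian increments for the sum of the two metrics

$$
\sqrt N\,\|\varphi-\varphi'\|_\infty\qquad\text{and}\qquad\Big(\sum_l\|(B-B')y_l\|^2\Big)^{1/2}.
$$

Generic chaining along products of admissible partitions [18, Chapter 2] bounds its expected supremum by a constant times $\sqrt N$ plus the sum of the two Talagrand functionals.

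The first functional is bounded by Dudley's entropy integral. By the majorizing measure theorem, the second is comparable to $\mathbb E\sup_B\sum_l\langle g_l,By_l\rangle\le\sqrt{dN}$, where the $g_l$ are independent standard Gaussian vectors in $\mathbb R^d$. The total is

$$
\lesssim_dNu+\sqrt N\Big(1+u^{1-d/4}+\int_u^1v^{-d/4}\,dv\Big).
$$

Take $u=N^{-2/(d\vee4)}$. ∎

The next lemma is the main step. Its bound involves only the dimension and moment order of $\mu$. Mass that is matched across very different radii is charged to the GW distance itself.

**Lemma 3.5.** Let $\nu$ be centered and supported in $\{\|y\|\le R\}\subset\mathbb R^{d_2}$, and put $W=\mathsf{GW}(\mu,\nu)$. In each case,

$$
\mathbb E\big(W-\mathsf{GW}(\mu,\hat\nu_n)\big)_+\lesssim_k\xi':=\xi+R^2/\sqrt n .
$$

*Proof.* Constants in this proof may depend on $k$. Call a quantity *negligible* if it is $O(\xi'^2+W\xi')$.

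Choose measurably a minimizer $\hat\pi$ of $J$ over $\Pi(\mu,\hat\nu_n)$. Put $\hat W^2=J(\hat\pi)$ and $\mathcal E=\{\hat W\le W\}$. By (5), $\mathbb E|\hat W-\mathsf{GW}(\mu,\hat\nu_n)|\le6R^2/\sqrt n$. Also, $(W-\hat W)_+$ is at most both $W$ and $(W^2-\hat W^2)_+/W$. It therefore suffices to show that $\mathbb E[\mathbf 1_{\mathcal E}(W^2-\hat W^2)]$ is negligible.

*Step 1: shells.* Let $\pi$ be optimal for $W$, and let $\bar\pi=\mathbb E[\mathbf 1_{\mathcal E}\hat\pi]$. The first marginal of $\bar\pi$ is dominated by $\mu$. Both $\pi(Z^2)$ and $\bar\pi(Z^2)$ are at most $W^2/2$.

Let $s$ be the least of $1,2,4,\dots$ with $s\ge m_4(\nu)$. Since $m_4(\nu)^2\le1+W$, we have $s^2\le4(1+W)$. Also $s\le1\vee2R$. Hence $s^2\xi^2$ and $s^4/\sqrt n$ are negligible.

Put $s_i=2^{i+1}s$, $S_0=\{\|y\|\le s_0\}$, and $S_i=\{s_i/2<\|y\|\le s_i\}$ for $i\ge1$. We keep only the shells with $u_i=\nu(S_i)>0$, which satisfy $s_i\lesssim1+R$. Define $w_0=W$ and $w_i^2=(\pi+\bar\pi)(Z^2\mathbf 1_{S_i}(y))$ for $i\ge1$. Then $\sum_iw_i^2\le2W^2$, and

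$$
u_i\le C_k\big(s_i^{-k}+w_i^2s_i^{-4}\big).
$$

For $i\ge1$, this follows from Markov's inequality, since $y\in S_i$ forces either $\|x\|>s_i/4$ or $|Z|\ge3s_i^2/16$. For $i=0$, it follows from $s^2\le4(1+W)$ by considering $W\le1$ and $W>1$ separately.

Call $i$ *regular* if $u_i\le2C_ks_i^{-k}$. The $s_i$ are distinct powers of two, so

$$
\sum_{i\text{ regular}}s_i^4\phi(u_i)\lesssim\xi^2,\qquad\text{and}\qquad s_i^2\sqrt{u_i}\lesssim w_i\ \text{ for irregular }i.\tag{10}
$$

*Step 2: linearization.* Following [23], let $c_A(x,y)=\|x\|^2\|y\|^2+4x^\top Ay$. For any matrix $A$ and any $\pi'\in\Pi(\mu,\kappa)$, expanding $J$ gives

$$
J(\pi')=M(\kappa)+8\|A\|_F^2-4\pi'(c_A)-8\|A-\pi'(xy^\top)\|_F^2,
$$

where

$$
M(\kappa)=2m_4(\mu)^4+2m_4(\kappa)^4+2\big(m_2(\mu)^2-m_2(\kappa)^2\big)^2+4\|\Sigma_\mu\|_F^2+4\|\Sigma_\kappa\|_F^2 .
$$

Put $V_A=\max_{\pi'\in\Pi(\mu,\nu)}\pi'(c_A)$ and $\hat A=\hat\pi(xy^\top)$. For every $A$,

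$$
W^2-\hat W^2\le\big[M(\nu)-M(\hat\nu_n)\big]+8\|A-\hat A\|_F^2+4\big[\hat\pi(c_A)-V_A\big].\tag{11}
$$

The positive part of the first bracket has negligible mean. Indeed, by convexity its two squared terms involving $\nu$ contribute $O(s^4/\sqrt n)$. For the fourth moment, (10) gives

$$
\mathbb E|(\hat\nu_n-\nu)(\|y\|^4)|\lesssim\sum_is_i^4\big(u_i\wedge\sqrt{u_i/n}\big)\lesssim\xi^2+W(1+R^2)/\sqrt n .
$$

*Step 3: choice of $A$.* We take $A$ to be a nearest point to $\hat A$ in a deterministic set $\mathcal A\subseteq\{\|A\|_F\le s\}$. In each case we check that $\mathbb E[\mathbf 1_{\mathcal E}\|A-\hat A\|_F^2]$ is negligible.

In (A), let $\mathcal A$ be the whole ball. Since $\|\hat A\|_F\le m_2(\hat\nu_n)$, the mean is at most $\mathbb E(m_2(\hat\nu_n)^2-s^2)_+\le s^2/\sqrt n$.

In (B), let $L=\lceil n^{1/6}\rceil$. Let $P$ and $Q$ project onto the top $L$ eigenvectors of $\Sigma_\mu$ and $\Sigma_\nu$, or onto the whole space if its dimension is smaller. Let $\mathcal A$ be an $(s/\sqrt L)$-net of $\{A=PAQ:\|A\|_F\le s\}$, with

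$$
\log|\mathcal A|\le L^2\log(3\sqrt L)\lesssim\sqrt n.
$$

The inequality $\|\mathbb EUV^\top\|_F^2\le\|\mathbb EUU^\top\|_{\rm op}\,\mathbb E\|V\|^2$, applied to $(I-P)\hat A$ and to $(P\hat A(I-Q))^\top$, gives

$$
\|\hat A-P\hat AQ\|_F^2\le\frac{m_2(\hat\nu_n)^2+s^2}L+\|\Sigma_{\hat\nu_n}-\Sigma_\nu\|_F .
$$

Project $P\hat AQ$ onto the ball as in (A), and then onto the net. The mean is $O(s^2n^{-1/6})$, which is $O(s^2\xi^2)$ by (7).

In (C), let $\mathcal A=\{0\}$. We have $\|\hat A\|_F^2=\mathbb E[\langle X,X'\rangle\langle Y,Y'\rangle]\le\|\Sigma_\mu\|_F\|\Sigma_{\hat\nu_n}\|_F$, where the expectation is under $\hat\pi\otimes\hat\pi$. On $\mathcal E$, the bound $4\mathbb EH^2\le W^2$ gives $\|\Sigma_{\hat\nu_n}\|_F\le\|\Sigma_\mu\|_F+W$. Hence $\|\hat A\|_F^2\le\xi^2+W\xi$ on $\mathcal E$.

*Step 4: truncated potentials.* For each $A\in\mathcal A$, Kantorovich duality [20, Theorem 5.10] provides integrable potentials $f$ and $g(y)=\sup_x\{c_A(x,y)-f(x)\}$ with $V_A=\mu(f)+\nu(g)$. These do not depend on the sample.

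By Markov's inequality, an optimal plan for $V_A$ charges $\{\|x\|\le2,\ \|y\|\le2s\}$. Choose $(x_0,y_0)$ in this set with $f(x_0)+g(y_0)=c_A(x_0,y_0)$, and normalize so that $g(y_0)=0$. For $j\ge0$ put $r_j=2^{j+1}$ and

$$
g_j(y)=\sup_{\|x\|\le r_j}\{c_A(x,y)-f(x)\}.
$$

Then $g_j\uparrow g$ and $g_j(y_0)=0$. For $\|x\|\le r_j$ and $\|y\|\le s_i$ we have $|c_A|\le2r_j^2s_i^2$. It follows that $|g_j(y)|\le4r_j^2s_i^2$ for $\|y\|\le s_i$.

We claim that

$$
\mathbb E\sup_{A\in\mathcal A}|(\hat\nu_n-\nu)(g_j\mathbf 1_{S_i})|\lesssim r_j^2s_i^2\,\phi(u_i).\tag{12}
$$

By symmetrization and (8), it suffices to bound the expected supremum of the Rademacher sum of $g_j/(r_js_i)^2$ over any $N$ points of $S_i$ by $O(N\chi(N))$. In (A), this is Lemma 3.4 after rescaling, with $B=4A/(r_js_i)$. In (B) and (C), the maximal inequality for finite classes gives $O(N\wedge\sqrt{N\log(2|\mathcal A|)})$. This suffices, using (7) in case (B).

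Let $h_j=g_{j+1}-g_j\ge0$. For all $x$ and $y$,

$$
c_A(x,y)\le f(x)+g_0(y)+\sum_jh_j(y)\mathbf 1_{\|x\|>r_j},
$$

whereas $V_A=\mu(f)+\nu(g_0)+\sum_j\nu(h_j)$. Therefore

$$
\hat\pi(c_A)-V_A\le(\hat\nu_n-\nu)(g_0)+\sum_{i,j}\Big[\hat\pi\big(h_j\mathbf 1_{S_i}\mathbf 1_{\|x\|>r_j}\big)-\nu(h_j\mathbf 1_{S_i})\Big].
$$

Each bracket is at most $(\hat\nu_n-\nu)(h_j\mathbf 1_{S_i})$. It is also at most a constant times $r_j^2s_i^2\,\hat\pi(\|x\|>r_j,\ y\in S_i)$.

Put $v_{ij}=\bar\pi(\|x\|>r_j,\ y\in S_i)$. The mean of a minimum is at most the minimum of the means, so (12) yields

$$
\mathbb E\big[\mathbf 1_{\mathcal E}(\hat\pi(c_A)-V_A)\big]\lesssim\sum_iT_i,\qquad T_i=s_i^2\Big[\phi(u_i)+\sum_jr_j^2\big(\phi(u_i)\wedge v_{ij}\big)\Big].
$$

*Step 5: summation.* If $r_j\ge2s_i$, then $|Z|\ge3r_j^2/4$ on the set defining $v_{ij}$, and so $v_{ij}\le2w_i^2r_j^{-4}$. Splitting the sum at $r_j=2s_i$ gives

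$$
T_i\lesssim s_i^4\phi(u_i)+w_i\,s_i^2\sqrt{\phi(u_i)} .
$$

By (10) and Cauchy-Schwarz, the regular shells contribute $O(\xi^2+W\xi)$.

Group the irregular shells by the integer $l\ge0$ for which $2^{-k(l+1)}<u_i\le2^{-kl}$. Using $v_{ij}\le r_j^{-k}$ and $\phi(u)\le u$, we get

$$
T_i\lesssim s_i^2\phi(u_i)^{1-2/k}\le s_i^2\,u_i^{1/2-2/k}\sqrt{\phi(u_i)}\le4s_i^2\sqrt{u_i}\,b_l .
$$

Within a group, the $u_i$ are comparable and the $s_i$ grow geometrically. By (10), the group contributes $O(w_{i(l)}b_l)$, where $i(l)$ is its largest index. These indices are distinct, so $\sum_lw_{i(l)}b_l\lesssim W\xi$.

All three terms of (11) therefore make negligible contributions. ∎

**Proof of Proposition 2.8.** First move all mass of $\nu$, and all its sample points, of norm greater than $\sigma_2n^{1/k_2}$ to the origin. The moved population mass is at most $1/n$, and so is the mean of the moved empirical mass $\hat t$. By Proposition 2.1(i), (1) and Hölder's inequality, the mean error changes by at most a universal constant times

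$$
\sigma_2^2n^{-\gamma_2}+\mathbb E\big[m_{k_2}(\hat\nu_n)^2\,\hat t^{\,\gamma_2}\big]\le2\sigma_2^2n^{-\gamma_2}.
$$

Now center both measures and divide all lengths by $2\sigma_1$. We are then in the setting of Lemmas 3.3 and 3.5, with $(d,k)=(d_1,k_1)$ and $R^2/\sqrt n=(\sigma_2/\sigma_1)^2n^{-\gamma_2}$.

Realize $\hat\nu_n$ as the second marginal of the empirical measure $\hat\pi_n$ of an optimal coupling for $W=\mathsf{GW}(\mu,\nu)$. Then $\mathbb E\,G(\hat\pi_n)^2=(1-1/n)W^2$, and the first marginal of $\hat\pi_n$ is distributed as $\hat\mu_n$. The triangle inequality and Lemma 3.3 give

$$
\mathbb E\,\mathsf{GW}(\mu,\hat\nu_n)-W\lesssim_k\xi.
$$

Since $|a|=a+2(-a)_+$, Lemma 3.5 yields $\mathbb E|\mathsf{GW}(\mu,\hat\nu_n)-W|\lesssim_k\xi'$. By Lemma 3.3, replacing $\mu$ with $\hat\mu_n$ costs another $O_k(\xi)$. Conclude by (9) and undo the scaling. ∎

### Finite-sample risks

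**Lemma 3.6.** Let $m\ge5$ and $n\ge3$, and let $\rho$ be uniform on the unit ball of $\mathbb R^m$. There are random probability measures $\kappa^0,\kappa^1$ on this ball and a number $\Delta\gtrsim m^{-1/2}(n\log n)^{-1/m}$ with the following properties.

(a) The unconditional laws of $n$ draws from $\kappa^0$ and from $\kappa^1$ are within TV distance $1/2$.

(b) Each of the events $\mathsf{GW}(\kappa^0,\rho)\le\Delta$ and $\mathsf{GW}(\kappa^1,\rho)\ge2\Delta$ has probability at least $0.95$.

(c) For $b=0,1$, with probability at least $0.95$, $\sup_{\|v\|=1}\kappa^b(e^{m\langle v,y\rangle^2/4})\le100$.

*Proof.* We start with two observations.

First, if a measure $\kappa$ on the ball has mass at least $1/2$ on $M$ points, then

$$
\mathsf{GW}(\kappa,\rho)\ge(4M)^{-1/m}/\sqrt{m+2}.\tag{13}
$$

To see this, center $\kappa$ and take any coupling of $X\sim\kappa$ and $Y\sim\rho$. For fixed $(X,Y)$, the $L^2$ projection of $H$ onto the span of the coordinates of $Y'$ is $\langle BX-Y,Y'\rangle$, where $B=(m+2)\mathbb E[YX^\top]$. Hence

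$$
G^2=J\ge4\,\mathbb E\|BX-Y\|^2/(m+2).
$$

Any $M$ balls of radius $h=(4M)^{-1/m}$ have total $\rho$-mass at most $1/4$. So $\|BX-Y\|\ge h$ with probability at least $1/4$, which proves (13).

Second, suppose there is an event $\mathcal E$ of probability at least $0.99$ such that

$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\kappa^b(F)-\rho(F)\|\big]\le\zeta\le e^{-m}\tag{14}
$$

for every vector-valued $F$ with $\|F\|\le1$. Then (c) holds. Indeed, comparison with Gaussian moments gives $\rho(e^{m\langle v,y\rangle^2/4})\le\sqrt2$. Expand the exponential and apply (14) to $F(y)=y^{\otimes2j}$. The supremum in (c) then has mean at most $\sqrt2+e^{m/4}\zeta\le3$ on $\mathcal E$, and Markov's inequality applies.

Let $C_2$ be a large universal integer, fixed below. If $n\le C_2^m$, take $\kappa^0=\rho$ and $\kappa^1=\hat\rho_M$ with $M=C_2^{2m}$. Draws from $\kappa^1$ repeat an atom with probability at most $n^2/(2M)\le1/2$, which gives (a). Parts (b) and (c) follow from (13), and from (14) with $\zeta=M^{-1/2}$. Assume from now on that $n>C_2^m$.

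*Matching moments.* Let $K=\lceil2\log n\rceil$ and $S=\{0,2\}\cup\{1^2,\dots,K^2\}$. Let $\theta\in(0,1)$ be a small universal constant. For $x\in S$, let $L_x$ be the Lagrange basis polynomial of the node $x$, evaluated at $\theta$. For $1\le j\le K$,

$$
\prod_{1\le i\le K,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,K!^2}{(K-j)!\,(K+j)!}\le2 .
$$

Hence $|L_{j^2}|\le4\theta/(j^2|j^2-2|)$. Also $|L_2|\le\frac\theta2\prod_jj^2/|j^2-2|\lesssim\theta$ and $0<L_0\le1$. Thus $|L_x|\lesssim\theta/x^2$ for all $x\in S\setminus\{0\}$.

Let $a^1$ and $a^0$ be the positive and negative parts of $\delta_\theta-\sum_xL_x\delta_x$. Their moments of orders $0,\dots,K$ agree, and $a^1(\theta)=1$. Their common mass lies in $[1,1.1]$ when $\theta$ is small.

*The priors.* Put $\tau_x=x/(20K)$, which is at most $K/20$. For each positive atom $x$ of $a^b$, independently draw $M_x\sim\mathrm{Poi}(4na^b(x)/\tau_x)$ and points $U_{x,l}\sim\rho$. Define

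$$
\Xi^b=a^b(0)\rho+\sum_{x>0}\frac{\tau_x}{4n}\sum_{l\le M_x}\delta_{U_{x,l}} .
$$

Let $\kappa^b$ be the normalization of $\Xi^b$, or $\rho$ if $\Xi^b=0$.

The mean of $\Xi^b$ is the mass of $a^b$ times $\rho$. For $\|F\|\le2$, the variance of $\Xi^b(F)$ is $O(K/n)$. Let $\mathcal E$ be the event that $\Xi^b$ has mass in $[1/2,3/2]$ and, if $b=1$, that $\tau_\theta M_\theta/(4n)\in[3/4,2]$. For $C_2$ large, Chebyshev's inequality gives $\mathbb P(\mathcal E)\ge0.99$. The variance bound applied to $F-\rho(F)$ gives (14) with $\zeta=O(\sqrt{K/n})$. This proves (c).

*Separation.* On $\mathcal E$, the measure $\kappa^1$ has mass at least $1/2$ on at most $160nK/\theta$ points. By (13),

$$
\mathsf{GW}(\kappa^1,\rho)\ge2\Delta:=(640\,nK/\theta)^{-1/m}/\sqrt{m+2}.
$$

For $b=0$, we have $\mathbb EM_x\le\bar M_x:=C\theta nK/x^3$ with $C$ universal. If $C_2$ is large in terms of $\theta$, then $\bar M_x\ge e^m$, and so $\psi_{\bar M_x}(m)^2=\bar M_x^{-2/m}/m$. Use convexity of $\mathsf L_{\Sigma_\rho}$, Lemma 3.2, and (8) for the function $N\mapsto\psi_N(m)^2$. This gives

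$$
\mathbb E\big[\mathbf 1_{\mathcal E}\mathsf L_{\Sigma_\rho}(\rho,\kappa^0)\big]\lesssim\sum_{x\in S\setminus\{0\}}\frac{\theta}{x^2}\,\frac{\bar M_x^{-2/m}}m\lesssim\theta^{1-4/m}\Delta^2\sum_{x\in S\setminus\{0\}}x^{-2+6/m}\lesssim\theta^{1/5}\Delta^2 .
$$

The last sum is bounded because $m\ge5$ and $\sum_jj^{-8/5}<\infty$. By (6) and (14),

$$
\mathbb E[\mathbf 1_{\mathcal E}\mathsf{GW}(\rho,\kappa^0)]\lesssim\theta^{1/10}\Delta+(K/n)^{1/4}.
$$

Since $5\le m\le\log n$, we have $\Delta\gtrsim(\log n)^{-1/2}(\theta/(nK))^{1/5}$. Choosing first $\theta$ small and then $C_2$ large makes the last mean at most $\Delta/100$. This proves (b).

*Indistinguishability.* Consider a Poisson process with intensity $4n\Xi^b$. Unconditionally, the numbers of distinct points of multiplicity $l=1,2,\dots$ are independent Poisson variables with means

$$
4n\int\frac{e^{-\tau_x}\tau_x^{\,l-1}}{l!}\,da^b(x).
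$$

Given these numbers, the locations are i.i.d. from $\rho$. So the TV distance between the two processes is at most the sum over $l$ of the absolute differences of the means.

Expand $e^{-\tau_x}$ in a power series. All terms of total degree $D\le K$ cancel. The remaining terms contribute at most

$$
9n\sum_{D>K}\frac{(K/10)^D}{D!}\le9ne^{-K}\le\frac9n .
$$

With probability at least $0.98$, the process has at least $n$ points counted with multiplicity. A random selection of $n$ of them is then an i.i.d. sample from $\kappa^b$. This proves (a). ∎

**Proof of Theorem 2.6.** For the upper bound, apply Proposition 2.1(iii) to the clean empirical measures. By (1) and Jensen's inequality,

$$
\mathbb E\,\Omega_{3\varepsilon}(\hat\mu_n,\hat\nu_n)\lesssim\sigma_1^2\varepsilon^{\gamma_1}+\sigma_2^2\varepsilon^{\gamma_2}.
$$

Now add the bound of Proposition 2.8.

For the lower bound, embed $\mathbb R^{d_1}$ in $\mathbb R^{d_2}$. In either space, let $\kappa_{t,a}=(1-t)\delta_0+t\,\mathrm{Law}(a\Theta)$. These measures are centered, so $G^2=J\ge2\mathbb EZ^2$ gives

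$$
\mathsf{GW}(\kappa_{t,a},\kappa_{t',a})\ge a^2\sqrt{2|t-t'|}.
$$

We use three testing problems.

1. Let $t=\eta/4$ and $a=\sigma_it^{-1/k_i}$. Let the $i$th measure be either $\delta_0$ or $\kappa_{t,a}$, and let the other be $\delta_0$. By Markov's inequality, a sample from $\kappa_{t,a}$ has more than $\varepsilon n$ nonzero points with probability at most $nt/(1\vee\varepsilon n)\le1/2$. Otherwise the adversary can move them all to the origin. The risk is therefore $\gtrsim a^2\sqrt t\asymp\sigma_i^2\eta^{\gamma_i}$.

2. Let $a=\sigma_1$, and work in $\mathbb R^{d_1}$. Take $\nu=\kappa_{1/2,a}$, and let $\mu$ be either $\nu$ or $\kappa_{1/2-1/(8\sqrt n),a}$. By Pinsker's inequality, the two sample laws are within TV distance $1/2$. The risk is $\gtrsim a^2n^{-1/4}$.

3. For $5\le m\le d_1$, dilate the measures of Lemma 3.6 by $a=\sigma_1$, and take $\mu=\kappa^b$ and $\nu=\rho$. Threshold any estimator at $3a^2\Delta/2$. By (a), the two error probabilities of this test sum to at least $1/2$. The failures of (b) and (c) account for at most $0.2$ of this. So the risk is $\gtrsim a^2\Delta$, even over measures satisfying (c).

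Taking the largest of these bounds proves the claim. ∎

**Proof of Corollary 2.7.** Minkowski's inequality gives $\overline{\mathcal G}{}_k^d(\sigma)\subseteq\mathcal G_k^d(\sigma\sqrt d)$. A centered member of $\mathcal G^d_{\rm subG}(\sigma)$ has $m_{k'}\lesssim\sigma\sqrt{d+k'}$ for all $k'\ge1$, by a union bound over a $1/2$-net of the sphere. In both families, $\|\mathrm{Cov}(\mu)\|_F\lesssim\sigma^2\sqrt{d_1}$.

For the upper bounds, argue as in Theorem 2.6. Use the first form of Proposition 2.8 if $d_1\le2\log n$. Otherwise use the second form, noting that $n^{-1/d_1}\asymp1$. In the sub-Gaussian case, put $k'=5+\log(1/\eta)$, so that $\eta^{-2/k'}\le e^2$. Apply (1) with both exponents equal to $k'$, and Proposition 2.8 with $(k_1,k_2)=(16,k')$. None of the constants depends on $k'$.

For the lower bounds, only the radius $a$ changes. In the first testing problem, take $i=2$. Use $a^2=\sigma^2t^{-2/k}d_2/k$ for sliced moments, and $a^2=\sigma^2\max\{d_2/4,\log(1/t)\}$ in the sub-Gaussian case. In the other two problems, take $a=c_k\sigma\sqrt{d_1}$ with $c_k$ small, and $m=d_1$. Membership in the families follows from Gaussian moment comparison for $\sqrt d\,\Theta_1$ and from Lemma 3.6(c). When $d_1\le4$ the third problem is not needed. ∎

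**Proof of Theorem 2.5.** The first assertion is a special case of Theorem 2.6. For the second, take $\sigma=1$. By Proposition 2.1(ii), the value of $\mathsf T^\star$ on the corrupted samples is within

$$
\tfrac12\omega(4\varepsilon)+\big(\Omega_{4\varepsilon}(\hat\mu_n,\hat\nu_n)-\omega(4\varepsilon)\big)_+
$$

of $\mathsf{GW}(\hat\mu_n,\hat\nu_n)$. The sampling error is $o(\varepsilon^\gamma)$ by Proposition 2.8. It remains to show that the positive part has mean $o(\varepsilon^\gamma)$.

Define $R$ by $R^k=\sqrt{n/\varepsilon}$. Let $\hat m$ be the larger of the two clean empirical means of $(\|\cdot\|\wedge R)^k$. A variance bound gives $\mathbb E(\hat m-1)_+\le2\sqrt{R^k/n}\to0$. Applying (3) to the clipped radii,

$$
D_{4\varepsilon}(\hat\mu_n,\hat\nu_n)\le\Lambda\hat m^{2/k}(4\varepsilon)^\gamma+\hat\mu_n(\|x\|^4\mathbf 1_{\|x\|>R})^{1/2}+\hat\nu_n(\|y\|^4\mathbf 1_{\|y\|>R})^{1/2}.
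$$

Each of the last two terms has mean at most $R^{-k\gamma}=(\varepsilon/n)^{\gamma/2}=o(\varepsilon^\gamma)$. The rest of $\Omega_{4\varepsilon}$ has mean $O(\varepsilon^{\gamma+1/k})$. This proves the upper bound.

For the lower bound, fix $c\in(0,1)$ and use the construction behind (4) at level $(1-c)\varepsilon$. Under either hypothesis, couple each point of the first sample maximally with a draw from $\mu_{1/4}$, and each point of the second with a draw from $\mu_{3/4}$. The adversary makes these replacements whenever the budget allows. This has probability tending to one, because $n\varepsilon\to\infty$.

The two laws of the observations are therefore within TV distance $o(1)$. The two-point bound gives

$$
R_n(\mathcal G,\varepsilon)\ge(1-o(1))\,\tfrac12\omega(4(1-c)\varepsilon).
$$

Let $c\downarrow0$. ∎

## 4 Concluding Remarks

Under moment constraints, the leading term of the robust GW estimation risk is a one-dimensional Wasserstein diameter. Partial GW at level $2\varepsilon$, with an offset, attains it. With finite samples, contamination acts on both datasets, but the curse of dimensionality comes only from the lower-dimensional one.

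The finite-sample bounds do not match exactly in every regime. They leave a factor $(\log n)^{1/d}$ when sampling dominates in a fixed dimension $d\ge5$, and a factor $\log n$ for critical pairs. In addition, the offset in $\mathsf T^\star$ uses $\sigma$ and $k$, and we have not determined the best constant achievable without knowing them.
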